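# OPTIMAL PERFORMANCE GUARANTEES FOR THE MEDIAN PROBLEM AND FOR SUPERMODULAR SUMS OF BOUNDED ARITY ON A MATROID, UNDER THE UNIQUE GAMES CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the objective of the non-metric $p$-median problem, of steepness $\theta<1$, over the bases of a matroid. Put $t=\theta/(1-\theta)$. We give a polynomial algorithm with guarantee $1+t/4$, which improves the known bound $1+t/\mathrm e$. Under the Unique Games Conjecture this guarantee is best possible, even on transversal matroids. On partition matroids the constant $1/4$ can be lowered slightly. Under the same conjecture, linear programming followed by pipage rounding is optimal on matroid bases for weighted sums of supermodular terms from any fixed finite family. In particular, the known ratios $3/4$ for maximum vertex cover and $1/2$ for maximum cut over matroid bases are then optimal.

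**AMS Subject Classification:** 90C27, 68W25, 68Q17, 05B35

**Key Words:** supermodular set function, $p$-median problem, matroid, steepness, performance guarantee, hardness of approximation

## 1. Introduction and Concepts

Let $I$ be a set of $n$ elements. A function $f$ on the subsets of $I$ is supermodular if $f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Our problem is

$$\min\{f(X): X\in\mathcal B\},\tag{1}$$

where $\mathcal B$ is the family of bases of a matroid, given by an independence oracle. We write $X^*$ for an optimal base. An algorithm has guarantee $\alpha$ if it returns a base $X$ with $f(X)\le\alpha f(X^*)$.

For $x\in X$ put $d_x(X)=f(X)-f(X\setminus\{x\})$. A nondecreasing supermodular $f$ has *steepness* at most $\theta<1$ if

$$d_x(I)\le(1+t)\,d_x(\{x\})\quad\text{for all }x\in I,\qquad\text{where } t=\frac{\theta}{1-\theta}.$$

The motivating example is a *median function*. Given a nonnegative rational matrix $(c_{ij})$, with sites $i\in I$ and clients $j\in J$, the cost of closing the sites in $X\ne I$ is

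$$f(X)=\sum_{j\in J}\min_{i\notin X}c_{ij}.\tag{2}$$

No triangle inequality is assumed. The number $f(I)$ may be anything that keeps $f$ nondecreasing and supermodular, for example $\sum_j\max_i c_{ij}$. We call (1) with objective (2) and a matroid of rank less than $n$ the *median problem*. A uniform matroid gives the $p$-median problem. A general matroid gives, after complementation, its version on a comatroid.

**Earlier work.** For a cardinality constraint, Il'ev [11] proved the guarantee $(\mathrm e^t-1)/t$ for greedy descent. Il'ev and Linker [12] studied comatroids. Zhe, Zhang, Wang and He [22] proved the guarantee $1+\theta/(1-\theta)^2=1+t+t^2$, up to a factor $1/(1-\varepsilon)$, for local search under a cardinality constraint.

Sviridenko, Vondrák and Ward [20] obtained $1+t/\mathrm e+\varepsilon$ on every matroid. They also showed that polynomially many value queries cannot do better for general supermodular functions. Their lower bound does not apply to median functions, so it leaves the motivating problem open.

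**Results.** The median problem admits the guarantee $1+t/4$ (Theorem 1). Under the Unique Games Conjecture (UGC) every smaller guarantee is NP-hard, even on transversal matroids (Theorem 5). Partition matroids, and hence the ordinary $p$-median problem, admit a strictly better guarantee in expectation (Theorem 2). We do not determine the best constant for them.

The lower bound comes from the main result, Theorem 4. It says, under UGC, that it is NP-hard to tell whether some base exhibits a prescribed correlation on a given list of tuples, or every base looks on these tuples like a set of independently chosen elements. It follows that the basic linear program with pipage rounding is optimal for every fixed finite family of supermodular terms (Theorems 3 and 6).

This also determines, under UGC, the best ratios for two standard maximization problems over matroid bases (Corollary 1).

| Objective | Known on any matroid | Known for a cardinality constraint | Hard above (UGC) | Hard above (no conjecture) |
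|---|---|---|---|---|
| covered edges | $3/4$ [1, 6] | $0.92$ [16, 19] | $3/4$ | $6/7$ |
| cut edges | $1/2$ [1, 15] | $0.85$ [15, 19] | $1/2$ | $2/3$ |

The last two columns are proved here. The strongest earlier lower bounds that we know, about $0.929$ and $0.858$ under UGC, are those of Austrin and Stanković [3] for a cardinality constraint.

The oracle lower bounds of Vondrák [21], and their computational form in [7], use smoothed functions that are not sums of terms of fixed arity. The tight bounds for coverage problems in [4, 8] let the arity grow. With fixed arity and no constraint, the optimal algorithm under UGC is semidefinite [18]. Filmus, Schwartz and Smal [10] used semidefinite programming to separate coverage from general submodular maximization. Theorem 6 shows that on general matroids it brings no worst-case gain.

The new ingredient is a transversal matroid formed by Hamming balls (Lemmas 4 and 5). The reduction around it follows Khot, Kindler, Mossel and O'Donnell [14]. Theorems 1 and 3 apply the method of Ageev and Sviridenko [1] and of Calinescu, Chekuri, Pál and Vondrák [6]. Theorem 2 follows the idea of Feige and Langberg [9] of beating linear rounding by a semidefinite program.

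Section 2 contains the lemmas, Section 3 the algorithms, and Section 4 the lower bounds. Throughout, $y(S)=\sum_{x\in S}y_x$ and $a_+=\max\{a,0\}$. The base polytope $P(\mathcal B)$ is the convex hull of the indicators $1_X$, $X\in\mathcal B$. For $y\in[0,1]^I$, $F(y)$ is the mean of $f$ on a random set containing each $x$ independently with probability $y_x$.

## 2. Some Properties of Median Functions and of a Transversal Matroid

Fixing one open site makes the choice of $f(I)$ irrelevant.

**Lemma 1.** *Let $f$ be a median function of steepness at most $\theta$, let $i_0\in I$, and put $I'=I\setminus\{i_0\}$. In polynomial time one can find weights $w_S\ge0$, $S\subseteq I'$, at most $n|J|$ of them nonzero, such that*

$$f(X)=\sum_{S\subseteq X}w_S\qquad(X\subseteq I').$$

*Moreover, every $y\in[0,1]^{I'}$ satisfies*

$$\sum_{|S|\ge2}w_S\,y(S)\le t\sum_{x\in I'}w_{\{x\}}y_x.\tag{3}$$

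**Proof.** Put $S_j(s)=\{i: c_{ij}\le s\}$. The inequality $\min_{i\notin X}c_{ij}>s$ holds exactly when $S_j(s)\subseteq X$. Hence, for $X\subseteq I'$,

$$\min_{i\notin X}c_{ij}=\int_0^{c_{i_0j}}\mathbf 1[S_j(s)\subseteq X]\,ds.$$

For $s<c_{i_0j}$ the set $S_j(s)$ lies in $I'$ and takes at most $n$ values. Summing over $j$ gives the weights. By supermodularity,

$$\sum_{S\ni x}w_S=d_x(I')\le d_x(I)\le(1+t)w_{\{x\}}.$$

Subtract $w_{\{x\}}$, multiply by $y_x$ and sum over $x$ to obtain (3). $\square$

**Lemma 2.** *Let $r\ge2$, $y\in[0,1]^r$ and $s=y_1+\dots+y_r$. Put $\kappa_2=1/4$, and $\kappa_r=1/5$ for $r\ge3$. Then*

$$y_1\cdots y_r\le(s-r+1)_++\kappa_rs.$$

*If $r=2$ and $s>0$, equality holds only at $y=(1/2,1/2)$.*

**Proof.** The product is at most $(s/r)^r$, with equality only if all coordinates agree. This bound is strictly convex in $s$. The right side is linear on $[0,r-1]$ and on $[r-1,r]$, so it suffices to compare them at three points.

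At $s=0$ both vanish. At $s=r$ we have $1<1+\kappa_rr$. At $s=r-1$ we need $(1-1/r)^r\le\kappa_r(r-1)$. This is an equality for $r=2$, and follows from $1/\mathrm e<2/5$ for $r\ge3$. Strict convexity gives the last assertion. $\square$

**Lemma 3** (pipage rounding [1, 6, 21]). *Let $f$ be supermodular, and suppose that $F$ can be evaluated in polynomial time. From a rational $y\in P(\mathcal B)$ one can compute in polynomial time a base $X$ with $f(X)\le F(y)$.*

We turn to the matroid used in the lower bounds. Fix $N\ge2$ and $\gamma\in(0,1)$, and give $Q=\mathbb Z_N^L$ the uniform probability measure. A *noisy copy* of $\omega\in Q$ is obtained by resampling each coordinate uniformly, independently with probability $\gamma$.

For $g:Q\to\mathbb R$, let $Tg(\omega)$ be the mean of $g$ at a noisy copy of $\omega$. Let $D_lg$ be $g$ minus its average over coordinate $l$, and put $\operatorname{Inf}_l(g)=\|D_lg\|_2^2$. The operator $T$ is self-adjoint. It commutes with every $D_l$ and with permutations of the coordinates.

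We use two standard facts [17, Chapters 8 and 10]. First,

$$\sum_l\operatorname{Inf}_l(Tg)\le1/\gamma\qquad\text{for }g:Q\to[0,1].\tag{4}$$

Second, there is $b>2$, depending only on $N$ and $\gamma$, such that

$$\|Tg\|_b\le\|g\|_2\qquad\text{for all }g:Q\to\mathbb R.\tag{5}$$

This is the hypercontractivity theorem. Any $b>2$ with $1-\gamma\le(b-1)^{-1/2}N^{1/b-1/2}$ will do.

For $A\subseteq\mathbb Z_N$ put

$$q=|A|/N,\qquad C=\{\omega\in Q:\omega_1+\dots+\omega_L\in A\}.$$

Let $M_A$ be the transversal matroid on $Q$ defined by the Hamming balls of radius one centred at the points of $C$. The set $C$ is itself a transversal. Thus the bases of $M_A$ are the images of $C$ under injections that change at most one coordinate of each point. Every base has measure $q$, and permutations of the coordinates map bases to bases.

**Lemma 4.** *For each $l$, the set $\{\omega:\omega_l\in A\}$ is a base of $M_A$.*

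**Proof.** The map that replaces $\omega_l$ by $\omega_1+\dots+\omega_L$ is a bijection of $Q$. It changes at most one coordinate and sends $C$ onto this set. $\square$

The next lemma shows that sets of majority type, which Gaussian rounding produces, are far from being bases.

**Lemma 5.** *For every $\delta>0$ there are $\tau>0$ and $L_0$, depending only on $N,\gamma,\delta$, with the following property. Let $L\ge L_0$, let $g$ be a convex combination of indicators of bases of $M_A$, and put $h=Tg$. If $\operatorname{Inf}_l(h)\le\tau$ for all $l$, then $\mathbb E|h-q|\le\delta$.*

**Proof.** Put $G=Th$. Let $m(\omega)$ be the maximum of $|G(\omega')-G(\omega)|$ over all $\omega'$ at Hamming distance at most one from $\omega$. A base $Y$ arises from $C$ by moving each point a distance at most one. Therefore

$$\mathbb E[1_YG]\le\mathbb E[1_CG]+\mathbb E\,m.$$

The same holds with $g$ in place of $1_Y$. Since $T$ is self-adjoint,

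$$\mathbb E\,h^2=\mathbb E[gG]\le\mathbb E[(T1_C)\,h]+\mathbb E\,m.$$

If at least one coordinate is resampled, the sum of the coordinates becomes uniform. Hence $T1_C\le q+(1-\gamma)^L$ everywhere. As $h\ge0$ and $\mathbb E\,h=q\le 1$, we obtain

$$\mathbb E(h-q)^2\le(1-\gamma)^L+\mathbb E\,m.\tag{6}$$

It remains to bound $m$. Let $Q_l(\omega)$ be the set of $N$ points that agree with $\omega$ outside coordinate $l$. For $\omega'\in Q_l(\omega)$ we have $G(\omega')-G(\omega)=D_lG(\omega')-D_lG(\omega)$. Consequently

$$m(\omega)^b\le2^b\sum_l\sum_{\omega'\in Q_l(\omega)}|D_lG(\omega')|^b.$$

Take expectations. Using $D_lG=TD_lh$, then (5), and then (4), we get

$$(\mathbb E\,m)^b\le2^bN\sum_l\|TD_lh\|_b^b\le2^bN\sum_l\operatorname{Inf}_l(h)^{b/2}\le\frac{2^bN}{\gamma}\,\tau^{b/2-1}.$$

Since $b>2$, a small $\tau$ and a large $L_0$ make the right side of (6) at most $\delta^2$. The Cauchy–Schwarz inequality finishes the proof. $\square$

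## 3. Approximation Algorithms and their Performance Guarantees

The algorithm for the median problem does not need to know $\theta$.

**Step i.** For each site $i_0$ that is avoided by some base, delete $i_0$ from the matroid, compute the weights of Lemma 1, and perform Steps ii and iii.

**Step ii.** Find a point $y$ of the remaining base polytope that minimizes

$$R(y)=\sum_Sw_S\,\bigl(y(S)-|S|+1\bigr)_+.$$

**Step iii.** Round $y$ by Lemma 3, using $F(y)=\sum_Sw_S\prod_{x\in S}y_x$.

**Step iv.** Return the best base found.

**Theorem 1.** *For a median function of steepness at most $\theta<1$ and any matroid, this algorithm runs in deterministic polynomial time and has guarantee $1+t/4$.*

**Proof.** Step ii is a linear program over a base polytope with polynomially many further variables and constraints. The ellipsoid method solves it in polynomial time.

Consider a site $i_0\notin X^*$. The function $R$ agrees with $f$ at integral points, so $R(y)\le f(X^*)$. The terms with $|S|\le1$ are the same in $F$ and $R$. Lemma 2 and (3) now give

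$$F(y)\le R(y)+\frac14\sum_{|S|\ge2}w_S\,y(S)\le R(y)+\frac t4\sum_xw_{\{x\}}y_x\le\Bigl(1+\frac t4\Bigr)R(y).$$

Apply Lemma 3. $\square$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For a median function of steepness at most $\theta<1$ on a partition matroid, a randomized polynomial algorithm returns a base $X$ with*

$$\mathbb E f(X)\le\bigl(1+(\tfrac14-c_0)t\bigr)f(X^*).$$

**Proof.** As before, delete a site $i_0\notin X^*$. The bases are the sets with $|X\cap H|=p_H$ for every class $H$ of a partition.

*The relaxation.* In Step ii use a vector $y$ and a symmetric matrix $Y$, subject to

$$K:=Y-yy^{\mathsf T}\succeq0,\qquad Y_{xx}=y_x,\qquad (y_x+y_{x'}-1)_+\le Y_{xx'}\le\min\{y_x,y_{x'}\},$$

$$y(H)=p_H,\qquad\sum_{x'\in H}Y_{xx'}=p_Hy_x.$$

Minimize $R'=\sum_Sw_SR_S$. Here $R_S=Y_{xx'}$ for a pair $S=\{x,x'\}$, and $R_S=(y(S)-|S|+1)_+$ otherwise. By the Schur complement this is a semidefinite program. The base $X^*$ gives a feasible solution, so $R'\le f(X^*)$ at the optimum.

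We treat this optimum and the Gaussian sample below as exact. Errors from working with polynomially many bits are absorbed by decreasing $c_0$, except when $t\,f(X^*)=0$, where Theorem 1 is already exact.

Put $a_x=\min\{y_x,1-y_x\}$. The constraints imply

$$K_{xx}\le\tfrac14,\qquad|K_{xx'}|\le a_{x'},\qquad\sum_{x'\in H}K_{xx'}=0.\tag{7}$$

Call a pair $\{x,x'\}$ *critical* if $a_x,a_{x'}\ge0.4$ and $Y_{xx'}\le0.05$. There is an absolute constant $c_1\in(0,1/20]$ such that every noncritical $S$ with $|S|\ge2$ satisfies

$$\prod_{x\in S}y_x\le R_S+(\tfrac14-c_1)\,y(S).\tag{8}$$

For $|S|\ge3$ this is Lemma 2. For a pair with $y(S)\le1/2$, the product is at most $y(S)/8$. The feasible triples $(y_x,y_{x'},Y_{xx'})$ with $y(S)\ge1/2$ form a compact set. On it the continuous function $(y_xy_{x'}-Y_{xx'})/y(S)$ is at most $1/4$, with equality only at $(1/2,1/2,0)$, by Lemma 2. Noncritical triples are at distance at least $0.05$ from that point, which proves (8).

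*A balanced perturbation.* Let $\xi$ be a centred Gaussian vector with covariance $K$, and put $\beta=0.01$. Let $\bar\xi_x$ be $\xi_x$ truncated to $[-B,B]$. Choose the absolute constant $B$ so that $\|\bar\xi_x-\xi_x\|_2\le\beta$ whenever the variance is at most $1/4$.

Split each class $H$ into $H_1=\{x\in H:a_x\ge0.4\}$ and $H_0=H\setminus H_1$. If $H_1$ is empty, put $\Delta=0$ on $H$. Otherwise define $\Delta$ as follows.

- If $a(H_0)\ge\beta^2|H_1|$, put $\Delta_x=\bar\xi_x$ on $H_1$ and $\Delta_x=-a_x\bar\xi(H_1)/a(H_0)$ on $H_0$.
- If $a(H_0)<\beta^2|H_1|$, put $\Delta_x=\bar\xi_x-\bar\xi(H_1)/|H_1|$ on $H_1$ and $\Delta_x=0$ on $H_0$.

In the second case (7) gives

$$\mathbb E\,\xi(H_1)^2=-\sum_{x\in H_1}\sum_{x'\in H_0}K_{xx'}\le|H_1|\,a(H_0)\le\beta^2|H_1|^2.$$

Thus in all cases

$$\Delta(H)=0,\qquad\mathbb E\Delta=0,\qquad|\Delta_x|\le B\beta^{-2}a_x,\qquad\|\Delta_x-\xi_x\|_2\le3\beta\ \ \text{if }a_x\ge0.4.$$

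Put $\eta=c_1\beta^2/(2B)$ and $\tilde y=y+\eta\Delta$. Then $|\tilde y_x-y_x|\le c_1a_x/2$, so $\tilde y$ lies in the base polytope.

*The cost.* For a noncritical $S$, replacing $y$ by $\tilde y$ changes the product in (8) by at most $c_1y(S)/2$. For a critical pair we have $K_{xx'}\le0.05-0.16=-0.11$, so

$$\mathbb E\,\Delta_x\Delta_{x'}\le-0.11+3\beta+9\beta^2<-0.07.$$

Such a pair has $y(S)\le1.2$, and Lemma 2 gives

$$\mathbb E\,\tilde y_x\tilde y_{x'}\le y_xy_{x'}-0.07\eta^2\le R_S+\bigl(\tfrac14-\tfrac{\eta^2}{20}\bigr)y(S).$$

The terms with $|S|\le1$ keep their means. Put $c_0=\min\{c_1/2,\eta^2/20\}$. Summing and using (3), we obtain $\mathbb EF(\tilde y)\le(1+(\frac14-c_0)t)R'$. Round $\tilde y$ by Lemma 3. $\square$

Now let $\Gamma$ be a finite family of supermodular functions $\varphi:\{0,1\}^r\to\mathbb Q$, where $r$ may depend on $\varphi$. No sign or monotonicity is required. A *$\Gamma$-instance* of (1) has an explicitly listed objective

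$$f(X)=\sum_kw_k\,\varphi_k\bigl(1_X(\mathbf x_k)\bigr),\qquad w_k\ge0,\quad\sum_kw_k=1,\quad\varphi_k\in\Gamma.$$

Each $\mathbf x_k$ is a tuple of distinct elements, and $1_X$ is applied to it coordinatewise.

For a distribution $\mu$ on $\{0,1\}^r$, let $\varphi(\mu)$ be the mean of $\varphi$. Let $\mu^\times$ be the product distribution with the same marginals as $\mu$. Define

$$Z_\Gamma=\operatorname{conv}\bigl\{(\varphi(\mu),\varphi(\mu^\times)):\varphi\in\Gamma,\ \mu\text{ arbitrary}\bigr\},$$

$$\rho_\Gamma(c)=\max\{z_2:(z_1,z_2)\in Z_\Gamma,\ z_1\le c\}.$$

The set $Z_\Gamma$ is compact, so $\rho_\Gamma(c)$ is defined whenever $c$ is at least the smallest value of a member of $\Gamma$.

**Theorem 3.** *For each fixed $\Gamma$, a deterministic polynomial algorithm returns, on every $\Gamma$-instance, a base $X$ with $f(X)\le\rho_\Gamma(f(X^*))$.*

**Proof.** Minimize $\sum_kw_k\varphi_k(\mu_k)$ over $y\in P(\mathcal B)$ and distributions $\mu_k$ whose marginals are the coordinates of $y$ on $\mathbf x_k$. This linear program has value $z_1\le f(X^*)$. Its solution satisfies $F(y)=\sum_kw_k\varphi_k(\mu_k^\times)$, so $(z_1,F(y))\in Z_\Gamma$. Apply Lemma 3. $\square$

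## 4. Tightness of the Performance Guarantees

A *unique game* consists of a bipartite multigraph with sides $U,V$, a probability distribution on its edges, and a permutation $\pi_e$ of $\{1,\dots,L\}$ for each edge $e$. A labelling $\lambda$ of the vertices satisfies $e=uv$ if $\lambda(v)=\pi_e(\lambda(u))$. The *value* of the game is the largest total probability of edges satisfied by one labelling.

UGC [13] asserts that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

Bhangale and Khot [5], building on the 2-to-2 Games Theorem, proved this hardness unconditionally with a different first case. In it, some labelling satisfies all edges at a set of vertices of $U$ that carries probability at least $1/2-\zeta$.

Distances between distributions below are in total variation.

**Theorem 4.** *Assume UGC. Fix a rational distribution $\mu$ on $\{0,1\}^r$ and $\varepsilon>0$. From a Boolean formula one can construct in polynomial time a transversal matroid, with an explicit presentation, and an explicit distribution of tuples $\mathbf x$ of $r$ distinct elements, such that:*

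*(a) if the formula is satisfiable, then for some base $X$ the law of $1_X(\mathbf x)$ is within $\varepsilon$ of $\mu$;*

*(b) otherwise, for every base $X$ the law of $1_X(\mathbf x)$ is within $\varepsilon$ of $\mu^\times$.*

*For $r=2$ this holds without UGC if, in (a), $\mu$ is replaced by $\alpha\mu+(1-\alpha)\mu^\times$ for some $\alpha\in[1/2,1]$ depending on the instance.*

**Proof.** Since $\mu$ is rational, there are $N\ge2$ and sets $A_1,\dots,A_r\subseteq\mathbb Z_N$ such that $(1_{A_1}(a),\dots,1_{A_r}(a))$ has law $\mu$ for uniform $a$. The marginals of $\mu$ are $q_i=|A_i|/N$.

We may take $\varepsilon<1$ rational. Put $\gamma=\delta=\varepsilon/(2r)$, take $\tau$ and $L_0$ from Lemma 5, and choose

$$0<\zeta\le\min\{\gamma,\ \delta\gamma\tau^2/4,\ 1/L_0\}.$$

Reduce the formula to a unique game with this $\zeta$. The number $L$ is a constant.

*Construction.* The ground set is $I=V\times\{1,\dots,r\}\times Q$, with $Q=\mathbb Z_N^L$. Place a copy of $M_{A_i}$ on each block $\{v\}\times\{i\}\times Q$, and take the direct sum. This is a transversal matroid.

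For a permutation $\pi$, define $\pi\omega$ by $(\pi\omega)_{\pi(l)}=\omega_l$. Draw $\mathbf x$ as follows.

1. Let $u$ be the end in $U$ of a random edge, and let $\omega\in Q$ be uniform.
2. Independently for each $i$, draw an edge $e_i=uv_i$ from the edge distribution conditioned on $u$, and draw a noisy copy $\omega^i$ of $\omega$.
3. Put $x_i=(v_i,\,i,\,\pi_{e_i}\omega^i)$.

The $x_i$ are distinct because their middle entries differ. As $r,N,L$ are constants, the matroid and this distribution can be written down in polynomial time.

*Proof of (a).* Take a labelling $\lambda$ of value at least $1-\zeta$. By Lemma 4,

$$X=\{(v,i,\omega):\omega_{\lambda(v)}\in A_i\}$$

is a base. Put $l_i=\pi_{e_i}^{-1}(\lambda(v_i))$. Then $x_i\in X$ exactly when $\omega^i_{l_i}\in A_i$. Except with probability at most $r\gamma$, therefore,

$$1_X(\mathbf x)=\bigl(1_{A_1}(\omega_{l_1}),\dots,1_{A_r}(\omega_{l_r})\bigr).\tag{9}$$

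The indices $l_i$ are independent of $\omega$. With probability at least $1-r\zeta$ they all equal $\lambda(u)$, and then the right side of (9) has law $\mu$. The total error is at most $r(\gamma+\zeta)\le\varepsilon$.

For the unconditional statement, let $r=2$ and start from the game of [5]. The right side of (9) has law $\mu$ if $l_1=l_2$, and law $\mu^\times$ otherwise. The first event has probability at least $1/2-\zeta$. This gives the stated mixture, with error at most $2\gamma+\zeta\le\varepsilon$.

*Proof of (b).* The game has value at most $\zeta$. A random labelling has expected value $1/L$, so $L\ge1/\zeta\ge L_0$.

Let $X$ be any base, and let $z_{v,i}:Q\to\{0,1\}$ be its indicator on the block $(v,i)$. Define

$$g_{u,i}(\omega)=\mathbb E_{e=uv\mid u}\,z_{v,i}(\pi_e\omega),\qquad h_{u,i}=Tg_{u,i}.$$

Each $z_{v,i}$ is the indicator of a base of $M_{A_i}$, and permuting coordinates preserves bases. So $g_{u,i}$ is a convex combination of such indicators.

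Given $u$ and $\omega$, the $r$ bits $1_X(x_i)$ are independent, with means $h_{u,i}(\omega)$. The distance of their law from $\mu^\times$ is therefore at most

$$\sum_{i=1}^r\mathbb E_{u,\omega}\,|h_{u,i}(\omega)-q_i|.\tag{10}$$

Fix $i$. Call $u$ *marked* if $\operatorname{Inf}_l(h_{u,i})>\tau$ for some $l$, and let $\lambda(u)$ be such an $l$. Label the other vertices of $U$ arbitrarily. For $v\in V$ put

$$\Lambda(v)=\{l:\operatorname{Inf}_l(Tz_{v,i})\ge\tau/2\}.$$

By (4), $|\Lambda(v)|\le2/(\gamma\tau)$. Choose $\lambda(v)$ uniformly from $\Lambda(v)$, or arbitrarily if this set is empty.

Influence is a convex functional, so for a marked $u$

$$\tau<\operatorname{Inf}_{\lambda(u)}(h_{u,i})\le\mathbb E_{e=uv\mid u}\operatorname{Inf}_{\pi_e(\lambda(u))}(Tz_{v,i}).$$

These influences are at most one. Hence $\pi_e(\lambda(u))\in\Lambda(v)$ with conditional probability at least $\tau/2$. Each such edge is satisfied with probability at least $\gamma\tau/2$. It follows that

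$$\Pr[u\text{ is marked}]\cdot\frac{\gamma\tau^2}{4}\le\zeta,$$

so $u$ is marked with probability at most $\delta$.

For an unmarked $u$, Lemma 5 gives $\mathbb E_\omega|h_{u,i}-q_i|\le\delta$. Each term of (10) is thus at most $2\delta$, and the sum is at most $2r\delta=\varepsilon$. $\square$

**Theorem 5.** *Assume UGC and fix $\theta\in(0,1)$. For the median problem with steepness at most $\theta$, every constant guarantee smaller than $1+t/4$ is NP-hard to achieve. This holds when the feasible sets of closed sites are the bases of a transversal matroid, and also when the feasible sets of open sites are.*

**Proof.** Decreasing $t$ slightly, we may assume that it is rational. Apply Theorem 4 with $r=2$ and $\mu$ uniform on $\{01,10\}$. Put

$$\varphi(b_1,b_2)=b_1+b_2+t\,b_1b_2,\qquad f(X)=\mathbb E\,\varphi(1_X(\mathbf x)).$$

For each pair $(x_1,x_2)$ of probability $w$, create three clients:

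- one with cost $0$ at $x_1$ and $w$ elsewhere;
- one with cost $0$ at $x_2$ and $w$ elsewhere;
- one with cost $0$ at $x_1$ and $x_2$, and $tw$ elsewhere.

Then $f$ is the median function (2), with $f(I)=\sum_j\max_ic_{ij}$. The number $d_x(\{x\})$ is the probability that the pair contains $x$, and $d_x(I)=(1+t)d_x(\{x\})$. So the steepness is at most $\theta$.

We have $\varphi(\mu)=1$, $\varphi(\mu^\times)=1+t/4$ and $0\le\varphi\le2+t$. In case (a) the optimum is at most $1+(2+t)\varepsilon$. In case (b) it is at least $1+t/4-(2+t)\varepsilon$. Since $\varepsilon$ is arbitrary, the first assertion follows.

Both $\mu$ and $\mu^\times$ are unchanged when the two bits are complemented. The same bounds therefore hold when $X$ ranges over the complements of the bases, which gives the second assertion. $\square$

**Theorem 6.** *Assume UGC. Fix $\Gamma$, $c$ and $\varepsilon$ with $0<2\varepsilon<\rho_\Gamma(c)-c$. For $\Gamma$-instances on transversal matroids, it is NP-hard to distinguish*

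$$f(X^*)\le c+\varepsilon\qquad\text{from}\qquad f(X^*)\ge\rho_\Gamma(c)-\varepsilon.$$

**Proof.** Take $(z_1,\rho_\Gamma(c))\in Z_\Gamma$ with $z_1\le c$. Write it as a convex combination, with weights $w_k$, of at most three points $(\varphi_k(\mu_k),\varphi_k(\mu_k^\times))$. By continuity we can make the $w_k$ and $\mu_k$ rational while changing each coordinate by at most $\varepsilon/2$.

Apply Theorem 4 to the same formula once for each $\mu_k$. Choose its accuracy so that the error in the mean of $\varphi_k$ is at most $\varepsilon/2$. Take the direct sum of the matroids, and add the objectives $\mathbb E\,\varphi_k(1_X(\mathbf x))$ with weights $w_k$. A base of the sum consists of one base of each summand. Cases (a) and (b) give the two bounds. $\square$

Changing signs gives the corresponding statement for maximization. Let $\psi:\{0,1\}^r\to\mathbb Q$ be nonnegative, submodular and not identically zero. Its *correlation gap* (the reciprocal of the quantity in [2]) is

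$$\kappa(\psi)=\inf\{\psi(\mu^\times)/\psi(\mu):\psi(\mu)>0\}.$$

**Corollary 1.** *A nonnegative weighted sum of copies of a fixed $\psi$ can be maximized over the bases of a matroid with ratio $\kappa(\psi)$ in polynomial time. Under UGC every larger constant ratio is NP-hard, even on transversal matroids. In particular, under UGC the optimal ratios are:*

*(i) $1-(1-1/r)^r$ for weighted coverage in which each point lies in at most $r\ge 2$ sets, and hence $3/4$ for maximum vertex cover;*

*(ii) $1/2$ for weighted maximum cut.*

**Proof.** Run the algorithm of Theorem 3 on the negated objective. Each term satisfies $\psi(\mu_k^\times)\ge\kappa(\psi)\psi(\mu_k)$, which gives the ratio. For the lower bound, apply Theorem 4 to a rational $\mu$ that nearly attains the infimum.

In (i), $\psi$ is the disjunction of $r$ bits. If the marginals of $\mu$ have sum $s$, then $\psi(\mu)\le\min\{1,s\}$, while

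$$\psi(\mu^\times)\ge1-(1-s/r)^r\ge\bigl(1-(1-1/r)^r\bigr)\min\{1,s\}.$$

The uniform distribution on the unit vectors gives equality. Disjunctions of fewer bits have larger $\kappa$.

In (ii), $\psi(b_1,b_2)=b_1+b_2-2b_1b_2$. Here $\psi(\mu)\le\min\{s,2-s\}$, while

$$\psi(\mu^\times)\ge\tfrac12s(2-s)\ge\tfrac12\min\{s,2-s\}.$$

The uniform distribution on $\{01,10\}$ gives equality. $\square$

**Corollary 2.** *Without UGC, each of the following is NP-hard over the bases of a transversal matroid:*

- *a constant ratio above $6/7$ for weighted maximum vertex cover;*
- *a constant ratio above $2/3$ for weighted maximum cut;*
- *any positive constant ratio for weighted maximum directed cut;*
- *a constant guarantee below $1+t/(8+t)$ for the median problem of fixed steepness $\theta\in(0,1)$.*

**Proof.** Use the last part of Theorem 4, first with $\mu$ uniform on $\{01,10\}$. All values below hold up to an arbitrarily small error. For vertex cover, the optimum is at least $7/8$ in case (a) and is $3/4$ in case (b). For cut, the two values are $3/4$ and $1/2$. For the median instance of Theorem 5, the optimum is at most $1+t/8$ in case (a) and is $1+t/4$ in case (b).

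For directed cut take $\psi=b_1(1-b_2)$, with $\mu(10)=q$ and $\mu(01)=1-q$. The optimum is at least $q/2$ in case (a) and is $q^2$ in case (b). Let $q$ be a sufficiently small positive rational. $\square$
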